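\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EP}{\mathbb{E}^{\mathbb{P}}}
\newcommand{\EQ}{\mathbb{E}^{\mathbb{Q}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\bf A direct verification of the robust mean-variance-skewness equilibrium against locally bounded deviations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This paper gives a short proof of the main theorem of Kang, Huang, Hu and Yang, which expresses in semi-closed form an equilibrium strategy of an ambiguity-averse mean-variance-skewness investor in a market with deterministic coefficients. The payoff of a short deviation is a polynomial in three moments of wealth plus a running penalty. Its first-order term is a difference of two squares, from which both equilibrium inequalities follow. No extended Hamilton-Jacobi-Bellman-Isaacs (HJBI) system or verification theorem is used. The proof covers every horizon on which the coefficients of the strategy exist, and every admissible deviation that is bounded near the current state. Two examples show that neither qualification can be deleted, although the original statement contains neither.
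\end{abstract}

\section{Introduction}
The dynamic version of the mean-variance problem of Markowitz \cite{Markowitz} is time-inconsistent. Following Strotz \cite{Strotz}, one therefore looks for an equilibrium among the successive selves of the investor. Basak and Chabakauri \cite{Basak} find a time-consistent mean-variance strategy, Bj\"ork et al.\ \cite{BKM} characterize feedback equilibria by an extended Hamilton-Jacobi-Bellman system, and Hu et al.\ \cite{HJZ} study open-loop equilibria by spike variation.

Several authors enrich the preferences. Bj\"ork et al.\ \cite{BMZ} let risk aversion depend on wealth, and Mu et al.\ \cite{Mu} add a wealth-dependent preference for skewness. Pun \cite{Pun} introduces model uncertainty, with a penalty of the type proposed by Maenhout \cite{Maenhout}. Kang et al.\ \cite{Kang} combine these features. Their main result \cite[Theorem 4.2]{Kang} gives the equilibrium strategy and its value in semi-closed form. Its proof passes through a recursion for the objective, an extended HJBI system of four equations, a verification theorem whose two inequalities are referred to an argument of Pun, an ansatz, and an integral equation. We know of no other proof. In related models, Kryger et al.\ \cite{Kryger} and Wang et al.\ \cite{Wang1,Wang2} treat nonlinear functions of several moments without ambiguity, using extended Bellman systems or adjoint equations. Li et al.\ \cite{Li} treat another notion of robust mean-variance equilibrium through a system of partial differential equations.

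The present paper works with the objective itself, and makes three points. First, the theorem follows from a Taylor expansion of one cubic polynomial and a completion of squares. This argument applies wherever the coefficients of the strategy exist, to all admissible deviations that are bounded near the current state, continuous or not. Second, the coefficients exist on the whole horizon unless their denominator $\delta_3$ reaches zero. Positivity of $\delta_3$ is already required in \cite[Remark 4.3]{Kang}, where it is checked numerically. Third, both qualifications correct the printed statement. The denominator can reach zero, contrary to the global existence claim in \cite[Theorem 4.1]{Kang}, and an unbounded admissible deviation can violate an equilibrium inequality.

The model and the candidate strategy are those of \cite{Kang}. So are the estimate of the density in Appendix B and the idea of treating the integral equation as a differential system. Expanding a payoff in the length of the deviation is a standard device; see Huang and Zhou \cite{HuangZhou} and He and Jiang \cite{HeJiang}. The lognormal form of future returns under a deterministic proportional strategy is used in \cite{BMZ} and by Liang et al.\ \cite{Liang}. Our observation is that these last two ideas suffice to replace the whole HJBI argument.

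Section 2 describes the model and Section 3 defines equilibrium. Section 4 states the theorem and the expansion behind it. Section 5 contains examples, on which the proof does not depend, and Section 6 concludes. The proofs are in the appendices.

\section{Problem formulation}
Fix $T>0$ and an $M$-dimensional Brownian motion $B$ under a reference measure $\PP$, with augmented filtration $(\mathcal F_s)$. A prime denotes transposition and a dot denotes a time derivative.

\subsection{Model assumptions}
The interest rate $r_s$, the vector $\beta_s$ of excess returns and the invertible volatility matrix $\sigma_s$ are deterministic and continuous on $[0,T]$. Put\footnote{In \cite{Kang} the matrix $\Sigma$ is printed as $\sigma'\sigma$, but it is used as the matrix for which $u'\Sigma u$ is the variance rate of wealth. That matrix is $\sigma\sigma'$.}
\[
\Sigma_s=\sigma_s\sigma_s',\qquad \lambda_s=\sigma_s'\Sigma_s^{-1}\beta_s=\sigma_s^{-1}\beta_s .
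\]
An investment strategy is a Borel function $u(s,y)\in\mathbb R^M$, giving the amounts held in the risky assets at time $s$ and wealth $y$. With $u_s=u(s,W_s)$, wealth follows
\begin{equation}\label{wealth}
\mathrm dW_s=(r_sW_s+u_s'\beta_s)\dd s+u_s'\sigma_s\dd B_s,\qquad W_t=w .
\end{equation}

\subsection{Ambiguity and the mean-variance-skewness objective}
Nature chooses a Borel function $q(s,y)\in\mathbb R^M$. With $q_s=q(s,W_s)$, it determines a measure $\QQ$ by
\[
\frac{\mathrm d\QQ}{\mathrm d\PP}=Z^q_T,\qquad Z^q_s=\exp\Big(\int_t^s q_v'\dd B_v-\frac12\int_t^s|q_v|^2\dd v\Big).
\]
Under the integrability condition of Section 3, $B^{\QQ}=B-\int_t^\cdot q_s\dd s$ is a $\QQ$-Brownian motion on $[t,T]$. The drift of wealth under $\QQ$ is then $r_sW_s+u_s'\sigma_s(\lambda_s+q_s)$. For constants $\gamma_0,\phi_0,\xi>0$ and initial wealth $w>0$, the objective is
\begin{equation}\label{objective}
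J(t,w;u,q)=\EQ[W_T]-\frac{\gamma_0}{2w}\mathrm{Var}^{\QQ}[W_T]+\frac{\phi_0}{3w^2}\mathrm{Skew}^{\QQ}[W_T]
+\EQ\int_t^T\frac{|q_s|^2}{2\xi\,\Phi(s,W_s)}\dd s .
\end{equation}
Here Skew is the third central moment, and the ambiguity preference function $\Phi$ is specified in \eqref{Phi}. The investor maximizes and nature minimizes.

\section{Robust equilibrium investment strategy}
Let $I\subseteq[0,T]$ be an interval containing $T$. We use the admissibility conditions of \cite[Definition 4.1]{Kang}, with the wealth equation written under $\PP$.

\begin{defn}\label{admissible}
A pair $(u,q)$ is \emph{admissible} if, from each initial point $(t,w)\in I\times\mathbb R$,
\begin{itemize}
\item[(i)] equation \eqref{wealth} has a unique strong solution;
\item[(ii)] $\EP\exp\big(8\int_t^T|q_s|^2\dd s\big)<\infty$;
\item[(iii)] $\big(\int_t^T|u_s|^2\dd s\big)^4$ and $\sup_{s\in[t,T]}\Phi^{-2}(s,W_s)$ are integrable under every measure generated by a process satisfying (ii).
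\end{itemize}
An admissible pair is a \emph{locally bounded deviation} at $(t,w)$, where $t<T$ and $w>0$, if $u$ and $q$ are bounded on $[t,t+\rho]\times[w-\rho,w+\rho]$ for some $0<\rho<\min(w,T-t)$.
\end{defn}

Nature moves after seeing the portfolio, so its equilibrium strategy is a response function $\hat q(s,y,u)$. Write $\hat q[u](s,y)=\hat q(s,y,u(s,y))$. Given a candidate $(u^*,\hat q)$, put $q^*=\hat q[u^*]$. Let $J^\eps(u,q)$ be the objective at $(t,w)$ when $(u,q)$ is used on $[t,t+\eps)$ and $(u^*,q^*)$ is used on $[t+\eps,T]$.

\begin{defn}\label{equilibrium}
The pair $(u^*,\hat q)$ is an \emph{equilibrium control-measure strategy} on $I$ if $(u^*,q^*)$ is admissible and
\begin{align}
\liminf_{\eps\downarrow0}\ \eps^{-1}\big[J^\eps(u,q)-J^\eps(u,\hat q[u])\big]&\ge0,\label{nature}\\
\limsup_{\eps\downarrow0}\ \eps^{-1}\big[J^\eps(u,\hat q[u])-J(t,w;u^*,q^*)\big]&\le0\label{investor}
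\end{align}
whenever $t\in I\setminus\{T\}$, $w>0$, and $(u,q)$ and $(u,\hat q[u])$ are locally bounded deviations at $(t,w)$. Its \emph{value function} is $J(t,w;u^*,q^*)$.
\end{defn}

This is the definition in \cite[Definition 3.2]{Kang}, which follows \cite{Pun}, with local boundedness added. Section 5.2 shows that the theorem is false if this condition is simply omitted.

\section{The equilibrium strategy in semi-closed form}
Put $\theta_s=|\lambda_s|^2/(1+\xi)^2$. The coefficients of the strategy solve
\begin{equation}\label{ode}
\begin{aligned}
-\dot g_1&=(r+\theta f)g_1, &\qquad -\dot h_1&=(r+\theta f)h_1+\tfrac{\xi}{2}\theta f^2\delta_3,\\
-\dot h_2&=(2r+2\theta f+\theta f^2)h_2, & -\dot h_3&=3(r+\theta f+\theta f^2)h_3,
\end{aligned}
\end{equation}
with all four functions equal to $1$ at $T$, where
\[
\delta_1=h_1+\gamma_0(g_1^2-h_2)+\phi_0(h_3-3g_1h_2+2g_1^3),\qquad
\delta_3=\gamma_0h_2+2\phi_0(g_1h_2-h_3),\qquad f=\frac{\delta_1}{\delta_3}.
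\]
With $A(t)=\int_t^T\theta_sf^2(s)\dd s$, the integrated form of \eqref{ode} is
\begin{equation}\label{integrated}
\begin{gathered}
g_1(t)=e^{\int_t^T(r_s+\theta_sf(s))\dd s},\qquad h_2=g_1^2e^{A},\qquad h_3=g_1^3e^{3A},\\
h_1(t)=g_1(t)+\frac\xi2\int_t^T\theta_sf^2(s)\delta_3(s)\frac{g_1(t)}{g_1(s)}\dd s .
\end{gathered}
\end{equation}
Substituting \eqref{integrated} into $f=\delta_1/\delta_3$ gives the integral equation of \cite[Theorem 4.1]{Kang}. Its continuous solutions thus correspond exactly to the solutions of \eqref{ode}.

\begin{thm}\label{existence}
System \eqref{ode} has a unique maximal solution, defined on an interval $I\subseteq[0,T]$ containing $T$. On $I$, the function $f$ is $C^1$ and $\delta_3>0$. Either $I=[0,T]$, or $I=(t_*,T]$ and $\delta_3(t)\to0$ as $t\downarrow t_*$.
\end{thm}
\begin{proof}
See Appendix A.
\end{proof}

From now on $I$ is this interval. As in \cite{Kang}, take $\Phi=-\delta_2/\delta_1^2$ with $\delta_2=-\delta_3/y$. Only the reciprocal of $\Phi$ enters the problem, and it is defined for all $(s,y)\in I\times\mathbb R$ by
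\begin{equation}\label{Phi}
1/\Phi(s,y)=f^2(s)\delta_3(s)\,y .
\end{equation}
The candidate is
\begin{equation}\label{candidate}
u^*(s,y)=\frac{f(s)\,y}{1+\xi}\Sigma_s^{-1}\beta_s,\qquad
q^*_s=-\frac{\xi}{1+\xi}\lambda_s,\qquad
\hat q(s,y,u)=-\frac{\xi\,\sigma_s'u}{f(s)\,y}.
\end{equation}
The last expression is the response $-\xi\Phi\delta_1\sigma'u$ of \cite{Kang}. Where $f(s)y=0$ we set $\hat q=q^*_s$, so that $\hat q[u^*]=q^*$ everywhere.

\begin{lemma}\label{moments}
The pair $(u^*,q^*)$ is admissible, and its wealth stays positive if $w>0$. For any admissible pair, $Z^q_T\in L^2(\PP)$, $\sup_{s\in[t,T]}|W_s|\in L^4(\QQ)$, and $\int_t^T|q_s|^2\dd s$ has all moments under $\QQ$.
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

The argument rests on the following polynomial in $m=(m_1,m_2,m_3)$, whose coefficients are evaluated at time $s$:
\[
\Psi(s,m)=h_1m_1-\frac{\gamma_0}{2}\big(h_2m_2-g_1^2m_1^2\big)+\frac{\phi_0}{3}\big(h_3m_3-3g_1h_2m_1m_2+2g_1^3m_1^3\big).
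\]
It is the payoff, per unit of initial wealth, of following the candidate from time $s$ on when $W_s/w$ has moments $m_1,m_2,m_3$. With $\one=(1,1,1)$, put
\begin{equation}\label{value}
V(t,w)=w\Psi(t,\one)=\Big[h_1-\frac{\gamma_0}{2}(h_2-g_1^2)+\frac{\phi_0}{3}(h_3-3g_1h_2+2g_1^3)\Big](t)\;w .
\end{equation}

\begin{lemma}\label{expansion}
For $t\in I$ and $w>0$ we have $J(t,w;u^*,q^*)=V(t,w)$. Let $(u,q)$ be a locally bounded deviation at $(t,w)$, with $\rho$ as in Definition \ref{admissible}, and put
\[
\tau_\eps=(t+\eps)\wedge\inf\{s\ge t:|W_s-w|=\rho\},\qquad
p_s=\frac{\sigma_s'u_s}{W_s}\quad(s\le\tau_\eps),\qquad p^*_s=\frac{f(s)\lambda_s}{1+\xi}.
\]
Then
\begin{equation}\label{key}
J^\eps(u,q)=V(t,w)+\frac w2\,\EP\int_t^{\tau_\eps}\delta_3(s)\,S_s\dd s+o(\eps),
\qquad S_s=\frac1\xi\big|f(s)q_s+\xi p_s\big|^2-(1+\xi)\big|p_s-p_s^*\big|^2 .
\end{equation}
\end{lemma}
\begin{proof}
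See Appendix C.
\end{proof}

Nature does best by making the first square vanish, and the investor then does best by making the second vanish. This gives the main theorem, which is \cite[Theorem 4.2]{Kang} with the two qualifications described in Section 1.

\begin{thm}\label{main}
Let $I$ be the interval of Theorem \ref{existence}, and let $\Phi$ be given by \eqref{Phi}. Then \eqref{candidate} is an equilibrium control-measure strategy for \eqref{objective} on $I$, against all locally bounded deviations, and its value function is \eqref{value}. In particular, this holds on $[0,T]$ whenever the coefficients \eqref{integrated} exist on $[0,T]$.
\end{thm}
\begin{proof}
See Appendix D.
\end{proof}

\begin{remark}
If nature keeps $q=q^*$, then $S=-|p-p^*|^2$. If the investor keeps $u=u^*$, then $S=f^2|q-q^*|^2/\xi$. So \eqref{key} also shows that, among locally bounded deviations, $(u^*,q^*)$ is a saddle point to first order in $\eps$.
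\end{remark}

\section{Examples}
In this section $M=1$. With $z=e^A-1\ge0$, formulas \eqref{integrated} and $\delta_3>0$ give, on $I$,
\begin{equation}\label{zform}
h_1\ge g_1,\qquad \delta_1=h_1-\gamma_0g_1^2z+\phi_0g_1^3z^2(z+3),\qquad
\delta_3=g_1^2(1+z)\big[\gamma_0-2\phi_0g_1z(z+2)\big].
\end{equation}

\subsection{The coefficients need not exist on the whole horizon}
Take any $\xi>0$, and let $T=\sigma=\gamma_0=\phi_0=1$, $r=0$ and $\beta=1+\xi$, so that $\theta=1$. Suppose that $I=[0,1]$. By \eqref{zform}, $\delta_3>0$ forces $g_1z<1/4$, and then $\delta_1\ge3g_1/4$. It follows in turn that $f>0$, $g_1\ge1$, $z<1/4$ and $\delta_3\le5g_1^2/4$. Hence $-\dot g_1=fg_1\ge3/5$, and $g_1(0)\ge8/5$. By the Cauchy-Schwarz inequality,
\[
z(0)\ge\int_0^1f^2\dd s\ge\big(\log g_1(0)\big)^2>\frac4{25}.
\]
Thus $g_1(0)z(0)>32/125>1/4$, a contradiction. For these data the integral equation has no continuous solution on $[0,T]$, so \cite[Theorem 4.1]{Kang} fails.

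\subsection{An unbounded deviation can violate the equilibrium condition}
Take any $\phi_0>0$, and let $T=\sigma=\gamma_0=\xi=1$ and $r=\beta=0$. Then $I=[0,1]$, $f=\delta_3=1$ and $u^*=q^*=0$. Start at $(t,w)=(0,1)$. Let $a(s)=s^{1/3}$ and, for $\eta\in\{0,1\}$, put
\[
u(s,y)=\sqrt{\dot a(s)}\,y,\qquad q^\eta_s=-\big(1-\eta a(s)\big)\sqrt{\dot a(s)},
\]
both being zero at $s=0$. Wealth is a geometric Brownian motion run on the bounded clock $a$, and $q^\eta$ is deterministic and square integrable. So both pairs are admissible, by the argument of Appendix B. Moreover $\hat q[u]=q^0$ for $y\ne0$.

Under the measure generated by $q^\eta$, wealth at clock time $a$ is lognormal with mean $\mu_\eta(a)=e^{-a+\eta a^2/2}$ and log-variance $a$. Put $\alpha=\eps^{1/3}$. Using $\mu_\eta(\alpha)=1-\int_0^\alpha(1-\eta a)\mu_\eta(a)\dd a$, we get
\[
J^\eps(u,q^\eta)=1+\frac12\int_0^\alpha(\eta^2a^2-1)\mu_\eta(a)\dd a-\frac12\mu_\eta^2(\alpha)(e^\alpha-1)+\frac{\phi_0}{3}\mu_\eta^3(\alpha)(e^\alpha-1)^2(e^\alpha+2).
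\]
Since $\mu_1(a)-\mu_0(a)=a^2/2+O(a^3)$,
\[
J^\eps(u,q^1)-J^\eps(u,\hat q[u])=\Big(\frac16-\frac1{12}-\frac12\Big)\alpha^3+O(\alpha^4)=-\frac5{12}\,\eps+o(\eps).
\]
Thus \eqref{nature} fails for this admissible pair.

\subsection{The coefficients exist for the benchmark parameters}
The basic parameters in \cite[Section 5]{Kang} give $T=5$, $r=0.05$, $\theta=0.04$, $\gamma_0=2$, $\phi_0=1/2$ and $\xi=1$. Suppose that $0\le f\le1$ on $[t,T]\subseteq I$. On this interval $g_1$ decreases, $1\le g_1\le e^{0.45}<1.6$, and $z\le e^{0.2}-1<0.25$. By \eqref{zform}, $1.1g_1^2<\delta_3\le2g_1^2e^A$. Then \eqref{integrated} gives $h_1\le g_1+g_1^2z$, and \eqref{zform} gives $0.2g_1<\delta_1\le g_1$. Hence $0<f(t)<1$.

Since $f(T)=1/2$, continuity shows that $0<f<1$ and $\delta_3>1.1$ throughout $I$. By Theorem \ref{existence}, $I=[0,5]$.

\section{Conclusions}
Under the candidate strategy, future returns are independent of current wealth. A short deviation therefore affects the later payoff only through three moments, and its first-order effect is the difference of squares \eqref{key}. This proves the theorem of \cite{Kang} against locally bounded deviations on every horizon where its formulas are defined. We do not claim that local boundedness is the weakest possible restriction, and we do not address uniqueness among all equilibria.

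\section*{Appendices}
\appendix

\section{Proof of Theorem \ref{existence}}
\begin{proof}
The right side of \eqref{ode} is continuous in time and locally Lipschitz in the unknowns on the open set $\{\delta_3\ne0\}$, and $\delta_3(T)=\gamma_0>0$. The Picard-Lindel\"of theorem gives a unique maximal $C^1$ solution, along which $\delta_3>0$.

Suppose that $I=(t_*,T]$. By \eqref{integrated}, $\delta_3>0$ means $g_1(e^{2A}-1)<\gamma_0/(2\phi_0)$. The Cauchy-Schwarz inequality gives $g_1\ge e^{-C(1+\sqrt A)}$ for a constant $C$. Hence $A$ is bounded, so $\theta f^2$ and $\theta f$ are integrable on $I$. By \eqref{integrated}, first $g_1,h_2,h_3,\delta_3$ and then $h_1$ have finite limits at $t_*$. If the limit of $\delta_3$ were nonzero, the solution would extend to $t_*$, contrary to maximality.
\end{proof}

\section{Proof of Lemma \ref{moments}}
\begin{proof}
Let $q$ satisfy Definition \ref{admissible}(ii), and put $K=\int_t^T|q_s|^2\dd s$. By Novikov's criterion, $Z^q$ is a martingale. Since $(Z^q_T)^2=(Z_T^{4q})^{1/2}e^{3K}$ and $\EP Z_T^{4q}\le1$, we have $\EP(Z_T^q)^2\le(\EP e^{6K})^{1/2}<\infty$. Therefore
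\begin{equation}\label{transfer}
L^{2n}(\PP)\subseteq L^n(\QQ)\qquad(n\ge1).
\end{equation}
In particular, $K$ has all moments under $\QQ$. For an admissible pair, condition (iii) applies to $\PP$ itself. Variation of constants in \eqref{wealth} and the Burkholder-Davis-Gundy (BDG) inequality then give $\sup_s|W_s|\in L^8(\PP)\subseteq L^4(\QQ)$.

For the candidate, $q^*$ is bounded and \eqref{wealth} is linear, with bounded deterministic coefficients on $[t,T]$. Its unique solution is $w$ times a geometric Brownian motion. It is positive for $w>0$, and $\sup_s|W_s|$ has all moments under $\PP$. Both $|u_s^*|$ and $|1/\Phi(s,W_s)|$ are at most $C|W_s|$, so \eqref{transfer} gives (iii).
\end{proof}

\section{Proof of Lemma \ref{expansion}}
\begin{proof}
\emph{Step 1: an exact formula.} Up to time $t+\eps$, the wealth and the measure that define $J^\eps(u,q)$ are those of $(u,q)$. Afterwards, under that measure, wealth is a geometric Brownian motion with drift rate $r+{p^*}'(\lambda+q^*)=r+\theta f$ and variance rate $|p^*|^2=\theta f^2$. By \eqref{Phi}, the penalty then accrues at rate $\frac\xi2\theta f^2\delta_3W$.

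Condition on $\mathcal F_{t+\eps}$ and write $y=W_{t+\eps}$. By \eqref{integrated}, the first three moments of $W_T$ are $g_1y$, $h_2y^2$ and $h_3y^3$, and the mean of $W_T$ plus the remaining penalty is $h_1y$, all coefficients being taken at $t+\eps$. Hence
\begin{equation}\label{exact}
J^\eps(u,q)=w\Psi(t+\eps,m)+\EQ\int_t^{t+\eps}\frac{f^2\delta_3}{2\xi}|q_s|^2W_s\dd s,\qquad m_k=\EQ\big[(W_{t+\eps}/w)^k\big].
\end{equation}
For $\eps=0$ this says that $J(t,w;u^*,q^*)=V(t,w)$.

\emph{Step 2: the three moments.} Let $\eps<\rho$. Up to $\tau_\eps$, the processes $W$, $1/W$, $p$ and $q$ are bounded uniformly in $\eps$. The BDG inequality gives
\begin{equation}\label{bdg}
\EQ\sup_{t\le s\le\tau_\eps}|W_s-w|^n=O(\eps^{n/2})\qquad(n\ge1).
\end{equation}
Taking $n=10$, we get $\QQ(\tau_\eps<t+\eps)=O(\eps^5)$. By Lemma \ref{moments}, both $\sup_s|W_s|^3$ and $\sup_s|W_s|\int_t^T|q_s|^2\dd s$ belong to $L^{4/3}(\QQ)$. By H\"older's inequality, replacing $t+\eps$ by $\tau_\eps$ in the expectations in \eqref{exact} changes them by $O(\eps^{5/4})$.

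Put $b_s=r_s+p_s'(\lambda_s+q_s)$, so that $\mathrm dW_s=W_s(b_s\dd s+p_s'\dd B_s^{\QQ})$ up to $\tau_\eps$. Apply It\^o's formula to $(W_s/w)^k$ for $k=1,2,3$. By \eqref{bdg}, replacing $W_s$ by $w$ in the resulting time integral costs $O(\eps^{3/2})$, and the same is true in the penalty. Thus
\[
m_k-1=\EQ\int_t^{\tau_\eps}\Big(kb_s+\frac{k(k-1)}2|p_s|^2\Big)\dd s+o(\eps)=O(\eps).
\]

\emph{Step 3: two squares.} The derivatives $\Psi_k=\partial\Psi/\partial m_k$ at $(s,\one)$ are
\[
\Psi_1=h_1+\gamma_0g_1^2-\phi_0g_1h_2+2\phi_0g_1^3,\qquad
\Psi_2=-\frac{\gamma_0}2h_2-\phi_0g_1h_2,\qquad \Psi_3=\frac{\phi_0}3h_3 .
\]
They are continuous in $s$, and they satisfy $\sum_kk\Psi_k=\delta_1=f\delta_3$ and $\sum_kk(k-1)\Psi_k=-\delta_3$. Taylor's formula at $m=\one$ therefore turns \eqref{exact} into
\[
J^\eps(u,q)=V(t+\eps,w)+\frac w2\,\EQ\int_t^{\tau_\eps}\delta_3\Big(2fb_s-|p_s|^2+\frac{f^2}{\xi}|q_s|^2\Big)\dd s+o(\eps).
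\]
Expanding the two squares in $S_s$ shows that the bracket equals $S_s+c(s)$, where $c=2fr+(1+\xi)|p^*|^2$ is deterministic and continuous. Since $\QQ(\tau_\eps<t+\eps)\to0$,
\[
J^\eps(u,q)=\Big[V(t+\eps,w)+\frac{\eps w}2\delta_3(t)c(t)\Big]+\frac w2\,\EQ\int_t^{\tau_\eps}\delta_3S_s\dd s+o(\eps).
\]
The term in square brackets does not depend on $(u,q)$. For $(u,q)=(u^*,q^*)$ we have $S=0$ and $J^\eps=V(t,w)$, so this term is $V(t,w)+o(\eps)$.

Finally, the last integral is $\mathcal F_{t+\eps}$-measurable and bounded by $C\eps$. Replacing $\QQ$ by $\PP$ changes its expectation by at most $C\eps\,\EP|Z^q_{t+\eps}-1|$. This is $o(\eps)$, because $Z^q$ is a continuous square-integrable martingale with $Z^q_t=1$.
\end{proof}

\section{Proof of Theorem \ref{main}}
\begin{proof}
Lemma \ref{moments} gives admissibility, and Lemma \ref{expansion} gives the value. Apply \eqref{key} to $(u,q)$ and to $(u,\hat q[u])$ with a common $\rho$, and call the two integrands $\delta_3S$ and $\delta_3\hat S$. By \eqref{wealth}, the two pairs have the same $W$, $p$ and $\tau_\eps$.

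If $f(s)\ne0$, the response $\hat q$ makes the first square vanish, so $\hat S_s=-(1+\xi)|p_s-p_s^*|^2\le S_s$. If $f(s)=0$, then $\hat S_s=S_s=-|p_s|^2$. In both cases $S_s\ge\hat S_s$ and $\hat S_s\le0$. Since $\delta_3>0$, the first inequality gives \eqref{nature} and the second gives \eqref{investor}.
\end{proof}

\end{document}
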